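\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathsf{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Loss of Separation for Gaussian Source Broadcast on Binary-Input Degraded Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is to be sent, under squared error distortion, on a $K$-user degraded memoryless broadcast channel with binary input. Tian, Diggavi and Shamai showed that source-channel separation is within a factor $K$ of the optimal distortions on every broadcast channel. We ask whether a binary input makes this loss smaller. In the worst case it does not: factors $(c_1,\ldots,c_K)$ suffice for all such channels and all bandwidth ratios if and only if $\sum_k 1/c_k\leq 1$. Necessity is shown with symmetric channels having at most four outputs, used with large bandwidth expansion. Even for binary symmetric channels, the worst-case loss is unbounded in $K$. In contrast, when the likelihood ratio of each user satisfies an explicit density condition, the loss at each user is bounded by a constant that depends only on that user's channel. For antipodal signaling on Rayleigh fading channels with the fading known at the receivers, this constant is $e(1+2\,\mathrm{SNR})$, for any number of users and any bandwidth ratio. The proof uses the dual total correlation of the channel outputs as the link between source coding and channel coding.
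\end{abstract}

\begin{IEEEkeywords}
Binary-input channel, Gaussian source, joint source-channel coding, source-channel separation.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

On a point-to-point link, nothing is lost asymptotically by first compressing a source and then protecting the resulting bits. On a broadcast channel this is no longer true. The standard example is a Gaussian source on a Gaussian channel of the same bandwidth, where uncoded transmission is optimal for all users at once \cite{Goblick}. Since separation is the usual architecture in practice, it is useful to know how much it can lose.

For a Gaussian source, Tian, Diggavi and Shamai \cite{TDS} gave a general answer, building on \cite{RFZ,ACT}. On any $K$-user broadcast channel, and at any bandwidth ratio, successive refinement followed by a broadcast code achieves $K$ times any achievable distortion vector. The factors $(2,4,\ldots,2^K)$ work as well. The underlying outer bound has since been extended to other sources and related to comparisons of capacity regions; see, \textit{e.g.}, \cite{KC,YLL,KOP}. Mendlovic and Feder \cite{MF} bounded the loss with many users in terms of rates per channel use. When expressed as distortion factors, such bounds grow with the bandwidth ratio.

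The factor $K$ cannot be lowered for the class of all channels, because uncoded transmission approaches it on a Gaussian channel whose noise levels are far apart. That example, however, relies on an input that carries $K$ different resolutions in every symbol. It is natural to expect that a channel with a small input alphabet leaves much less room for analog gains. The argument in \cite{TDS} treats the channel as a black box and cannot decide this, and we are not aware of earlier work on the question.

In this work we consider degraded channels with the smallest nontrivial input alphabet. We first show that the expectation is wrong: the supremum of the loss over binary-input degraded channels and bandwidth ratios is exactly $K$. More generally, we determine all the vectors of factors that are valid for this class. The worst-case loss is unbounded in $K$ even if every user has a binary symmetric channel (BSC). Both results use very small crossover probabilities and large bandwidth expansion.

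We then show that a different property of the channel does limit the loss. To each binary-input channel we attach a single-letter quantity $\kappa$, which is finite when the law of the likelihood ratio has a suitable lower bound on its density. Separation loses at most a factor $e(1+2\kappa)$ at a user with that channel, whatever the number of users and the bandwidth ratio. This covers binary phase-shift keying (BPSK) in Gaussian noise, with or without Rayleigh fading. At bounded signal-to-noise ratio (SNR), it replaces the factor $K$ by a constant.

The two directions need different ideas. For the lower bound $K$, we place sparse pulses on top of a superposition code. The position of a pulse acts as a large packet, which one user sometimes loses and all better users receive. The packets cost almost nothing beyond their rate, and they carry a multiple description code of Pradhan, Puri and Ramchandran \cite{PPR}. For the upper bound, the obstacle is that the layering in \cite{TDS} loses a little rate at each user, and these losses accumulate. We instead measure the digital content of a code by the dual total correlation \cite{Han} of each user's outputs. These quantities turn out to be simultaneously achievable as cumulative rates, so that only a single-user inequality remains to be proved.

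Section \ref{sec:def} defines the problem and recalls three known results. Section \ref{sec:main} states the main results. The worst-case results are proved in Section \ref{sec:lower}, and the bound that is independent of $K$ in Section \ref{sec:upper}. Section \ref{sec:conclusion} lists what remains open.

\section{Problem Definition and Review}
\label{sec:def}

Logarithms are natural, $h(\cdot)$ is the binary entropy function, and $x*y=x(1-y)+y(1-x)$. The source $S^m$ consists of independent standard Gaussian samples. A memoryless broadcast channel is described by its marginals $\W=(\W_1,\ldots,\W_K)$, where $K\geq2$, with input $X$ and outputs $Y_1,\ldots,Y_K$. Throughout the paper the channel is degraded, with user $1$ the weakest. Only the marginals affect the distortions, so we may assume the Markov string
\begin{align}
X\leftrightarrow Y_K\leftrightarrow Y_{K-1}\leftrightarrow\cdots\leftrightarrow Y_1 .
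\end{align}
The capacity region $\mathcal{C}$ is the closure of the set of non-negative rate vectors satisfying
\begin{align}
R_k\leq I(U_k;Y_k|U_{k-1})=I(X;Y_k|U_{k-1})-I(X;Y_k|U_k),\quad k=1,\ldots,K,
\label{eqn:capacity}
\end{align}
for some Markov string $U_1\leftrightarrow\cdots\leftrightarrow U_K=X$, with $U_0$ constant \cite{Gallager,EGK}.

\begin{definition}
An $(m,n)$ code consists of an encoder that maps $S^m$ to $X^n$, and $K$ decoders that map $Y_k^n$ to $\hat S_k^m$. Its distortions are $\frac1m\E\|S^m-\hat S^m_k\|^2$. For a bandwidth ratio $b>0$, the region $\mathcal{D}(b)$ is the closure of the set of vectors $(D_1,\ldots,D_K)$ that upper bound the distortions of some code with $n\leq bm$.
\end{definition}

Since the Gaussian source is successively refinable, separation achieves the region
\begin{align}
\hat{\mathcal{D}}(b)=\Big\{(D_1,\ldots,D_K): \text{ for some } (R_1,\ldots,R_K)\in\mathcal{C},\ D_k\geq e^{-2b(R_1+\cdots+R_k)}\text{ for all }k\Big\}.
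\end{align}

\begin{definition}
A vector $(c_1,\ldots,c_K)$ of positive numbers is \emph{valid} for $\W$ if, for every $b>0$,
\begin{align}
(D_1,\ldots,D_K)\in\mathcal{D}(b)\quad\Longrightarrow\quad(c_1D_1,\ldots,c_KD_K)\in\hat{\mathcal{D}}(b).
\end{align}
The \emph{loss of separation} $\Lambda(\W)$ is the infimum of all $c$ such that $(c,\ldots,c)$ is valid for $\W$.
\end{definition}

We shall use three known results. The first is the bound for general channels from which $\Lambda(\W)\leq K$ was derived.

\begin{lemma}[{\cite[Sec.~V]{TDS}}]
\label{lemma:TDS}
Let $(D_1,\ldots,D_K)\in\mathcal{D}(b)$ with $1\geq D_1\geq\cdots\geq D_K>0$, and let $\tau_1\geq\cdots\geq\tau_{K-1}\geq\tau_K=0$. Then $\hat{\mathcal{D}}(b)$ contains the vector
\begin{align}
D_k^*=\frac{\prod_{j=1}^k(D_j+\tau_j)}{(1+\tau_k)\prod_{j=2}^k(D_j+\tau_{j-1})},\quad k=1,\ldots,K.
\end{align}
\end{lemma}

The second is the Gaussian source-channel erasure code of \cite{PPR}; see also \cite{WV}. In its test channel, each of $L$ descriptions is the source plus Gaussian noise. We state the result for the noise covariances $\alpha(L\mathbf{1}\{i=j\}-1)+\alpha^2$, $1\leq i,j\leq L$.

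\begin{lemma}[\cite{PPR}]
\label{lemma:PPR}
Let $\alpha,\beta\in(0,1)$, let $L$ and $\beta L$ be integers, and put $\nu=\alpha^2+\alpha(1-\beta)/\beta$. The source can be encoded into $L$ descriptions of equal rate, with total rate arbitrarily close to
\begin{align}
\frac{1}{2\beta}\log\frac{\beta(1+\nu)}{\alpha}+\frac12\log\frac1\alpha,
\label{eqn:PPR}
\end{align}
such that any $\beta L$ descriptions give distortion at most $\nu$, and all $L$ give distortion at most $\alpha^2$.
\end{lemma}

The third is the hybrid coding bound for degraded channels \cite[Thm.~2 and Remark~1]{YLL}, which builds on \cite{MLK}. We state it for one source sample per $b$ channel uses.

\begin{lemma}[\cite{YLL}]
\label{lemma:hybrid}
Let the channel have finite alphabets, and let $b$ be an integer. Let $V_1,\ldots,V_K$ be finite random variables jointly distributed with $S$, where $V_{k-1}$ is a function of $V_k$ and $V_0$ is constant. Let $X^b$ be a function of $V_K$. If
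\begin{align}
I(S;V_k)<\sum_{j=1}^kI(V_j;Y_j^b|V_{j-1}),\quad k=1,\ldots,K,
\end{align}
then the vector with entries $D_k=\E\Var(S|V_k,Y_k^b)$ belongs to $\mathcal{D}(b)$.
\end{lemma}

\section{Main Results for Binary-Input Broadcast Channels}
\label{sec:main}

By a \emph{two-state BSC} we mean a BSC whose crossover probability is drawn, independently at each use, from two given values and is revealed to the receiver. It is a symmetric channel with at most four outputs.

\begin{theorem}
\label{theorem:worst}
Let $c_1,\ldots,c_K>0$.
\begin{enumerate}
\item If $\sum_k1/c_k\leq1$, then $(c_1,\ldots,c_K)$ is valid for every degraded broadcast channel.
\item If $\sum_k1/c_k>1$, then there is a degraded broadcast channel whose marginals are two-state BSCs with positive crossover probabilities, for which $(c_1,\ldots,c_K)$ is not valid.
\end{enumerate}
In particular, the supremum of $\Lambda(\W)$ over $K$-user binary-input degraded channels is $K$.
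\end{theorem}

The first part is only a choice of parameters in Lemma \ref{lemma:TDS}, and it contains both approximations given in \cite{TDS}. The new statement is the second part. The same construction gives the exact loss for a familiar pair of channels.

\begin{corollary}
\label{corollary:BEC}
Let $K=2$, let $\W_1$ be the binary erasure channel with erasure probability $\epsilon\in(0,1)$, and let $\W_2$ be noiseless. Then $\Lambda(\W)=e^{h(\epsilon)}$, which equals $2$ when $\epsilon=1/2$.
\end{corollary}

Receiver state information is not needed to make the loss unbounded.

\begin{theorem}
\label{theorem:BSC}
Let $a\geq4$, and let $\W_k$ be the BSC with crossover probability $a^{-(k+1)}$, $k=1,\ldots,K$. Then
\begin{align}
\log\Lambda(\W)\geq\left(1-K^{-1/(4a\log a)}\right)\log\frac a4 .
\label{eqn:BSC}
\end{align}
In particular, the choice $a=\log K/(\log\log K)^2$ gives $\Lambda(\W)\geq(1-o(1))\frac{\log K}{4(\log\log K)^2}$ as $K\to\infty$.
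\end{theorem}

To state the bound in the other direction, label the inputs of a channel by $\pm1$. Let $\mu=\E[X|Y]$ be the posterior mean under the uniform input, and let $P_\mu$ be its law. It is a one-to-one function of the likelihood ratio. Define
\begin{align}
G(u)=\begin{cases}\E(\mu-u)^+,&0\leq u<1,\\ \E(u-\mu)^+,&-1<u<0.\end{cases}
\end{align}
Let $\kappa\in[0,\infty]$ be the smallest constant such that, as measures on $(-1,1)$,
\begin{align}
2G(u)\,du\leq\kappa\,(1-u^2)^2P_\mu(du).
\label{eqn:kappa}
\end{align}
Thus $\kappa<\infty$ is a lower bound on the density of $\mu$ in terms of its own tails. It fails for every channel with a finite output alphabet and positive capacity.

\begin{theorem}
\label{theorem:smooth}
Let $\W$ be a binary-input degraded broadcast channel whose marginals satisfy (\ref{eqn:kappa}) with finite constants $\kappa_1,\ldots,\kappa_K$. Then the vector with entries
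\begin{align}
c_k=e(1+2\kappa_k),\quad k=1,\ldots,K,
\end{align}
is valid for $\W$.
\end{theorem}

The factor at user $k$ does not depend on the other users or on the bandwidth ratio. Since $\hat{\mathcal{D}}(b)\subseteq\mathcal{D}(b)$, the theorem is a single-letter approximate characterization of $\mathcal{D}(b)$ for these channels.

\begin{corollary}
\label{corollary:BPSK}
Let $X=\pm1$ and $0<\gamma_1\leq\cdots\leq\gamma_K$, and let each $Z_k$ be standard Gaussian noise.
\begin{enumerate}
\item If $Y_k=\sqrt{\gamma_k}X+Z_k$, then the factors $c_k=e(1+4\gamma_ke^{\gamma_k/2})$ are valid.
\item If $Y_k=(\Gamma_k,\sqrt{\Gamma_k}X+Z_k)$, where $\Gamma_k$ is exponential with mean $\gamma_k$ and is drawn independently at each use, then the factors $c_k=e(1+2\gamma_k)$ are valid.
\end{enumerate}
\end{corollary}

In the genie interpretation of \cite{TDS}, separation needs $\frac12\log_2K$ bits of common information per source sample to match every joint code. Theorem \ref{theorem:worst} shows that binary inputs can require this amount. On Rayleigh fading channels with average SNRs of at most $10$ dB, Corollary \ref{corollary:BPSK} shows that three bits suffice for any number of users.

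The constants $\kappa_k$ cannot be dropped from Theorem \ref{theorem:smooth}.

\begin{corollary}
\label{corollary:needed}
The supremum of $\Lambda(\W)$ over the $K$-user channels covered by Theorem \ref{theorem:smooth} is still $K$.
\end{corollary}

Theorem \ref{theorem:smooth} follows from two bounds on one quantity. Write $Y^{\setminus i}$ for $Y^n$ without its $i$-th entry, and define
\begin{align}
J(Y^n)=I(X^n;Y^n)-\sum_{i=1}^nI\big(X(i);Y(i)\,\big|\,Y^{\setminus i}\big).
\label{eqn:J}
\end{align}
For discrete outputs this equals $H(Y^n)-\sum_iH(Y(i)|Y^{\setminus i})$, the dual total correlation \cite{Han}. It vanishes when the inputs are independent. It equals the entropy of the codeword when the codeword can be recovered from any $n-1$ outputs.

\begin{proposition}
\label{prop:inner}
For a degraded channel with a finite input alphabet, and any distribution of $X^n$, there is $(R_1,\ldots,R_K)\in\mathcal{C}$ such that
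\begin{align}
n(R_1+\cdots+R_k)\geq J(Y_k^n),\quad k=1,\ldots,K.
\end{align}
\end{proposition}

\begin{proposition}
\label{prop:outer}
If an $(m,n)$ code has distortion at most $D$ on a binary-input memoryless channel with $\kappa<\infty$, then for every $t_0\geq0$,
\begin{align}
\frac2mJ(Y^n)\geq\log(1+t_0)-(1+2\kappa)t_0D.
\label{eqn:outer}
\end{align}
\end{proposition}

\section{Proof of the Worst-Case Results}
\label{sec:lower}

In this section the input alphabet is $\{0,1\}$. We first dispose of the sufficiency part of Theorem \ref{theorem:worst}, and then bound what separation can achieve. The remaining subsections construct joint codes that exceed this bound.

\subsection{Sufficiency}

\begin{IEEEproof}[Proof of Theorem \ref{theorem:worst}, part 1]
By degradedness we may assume $1\geq D_1\geq\cdots\geq D_K$, and by taking limits that $D_K>0$. For $1\leq k<K$ put
\begin{align}
a_k=\max_{j\leq k}\frac{1}{c_jD_j},\qquad \pi_k=1-\sum_{j=1}^kD_j(a_j-a_{j-1}),\qquad \tau_k=\frac{\pi_k}{a_k},
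\end{align}
with $a_0=0$ and $\pi_0=1$. Since $0\leq D_j(a_j-a_{j-1})\leq1/c_j$, we have $\pi_k\geq1/c_K$, and the $\tau_k$ are positive and non-increasing. The identity $\pi_j+a_jD_j=\pi_{j-1}+a_{j-1}D_j$ makes the products in Lemma \ref{lemma:TDS} telescope, which gives
\begin{align}
D_k^*=\frac1{a_k+\pi_k}\leq c_kD_k\quad(k<K),\qquad D_K^*=\frac{D_K}{a_{K-1}D_K+\pi_{K-1}}\leq c_KD_K .
\end{align}
\end{IEEEproof}

\subsection{A Weighted Bound for Separation}

Let the marginals be symmetric, and let $\phi_k(T)=I(X;Y_k)$ when $\Pr(X=1)=T$. This function is concave and symmetric about $1/2$. Fix a probability vector $(w_1,\ldots,w_K)$, write $\bar w_k=\sum_{j\geq k}w_j$, and define
\begin{align}
g_k(T)=\bar w_{k+1}\phi_{k+1}(T)-\bar w_k\phi_k(T),\qquad
\bar C=\phi_1(\tfrac12)+\sum_{k=1}^{K-1}\max_{0\leq T\leq1/2}g_k(T).
\end{align}

\begin{lemma}
\label{lemma:weighted}
If $(c_1,\ldots,c_K)$ is valid and $(D_1,\ldots,D_K)\in\mathcal{D}(b)$, then
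\begin{align}
\sum_kw_k\log c_k\geq\sum_kw_k\log\frac1{D_k}-2b\bar C .
\end{align}
\end{lemma}
\begin{IEEEproof}
Validity gives a vector in $\mathcal{C}$ with $\sum_kw_k\log\frac{1}{c_kD_k}\leq2b\sum_k\bar w_kR_k$. By (\ref{eqn:capacity}),
\begin{align*}
\sum_k\bar w_kR_k\leq I(X;Y_1)+\sum_{k<K}\E\, g_k\big(\Pr(X=1|U_k)\big)\leq\bar C .
\end{align*}
\end{IEEEproof}

The same rearrangement shows that, for any $1/2=T_0\geq T_1\geq\cdots\geq T_k\geq0$,
\begin{align}
\sum_{j=1}^k\bar w_j\big[\phi_j(T_{j-1})-\phi_j(T_j)\big]=\phi_1(\tfrac12)+\sum_{j<k}g_j(T_j)-\bar w_k\phi_k(T_k).
\label{eqn:telescope}
\end{align}

\subsection{A Code for Packet Erasures}

\begin{lemma}
\label{lemma:packet}
Let $\epsilon\in(0,1)$ and $\eta>0$. There is a code of finite block length, mapping the source to $L$ packets from a common finite alphabet, with the following property. Let $\rho$ be its total rate per source sample, $d$ its distortion when packets are erased independently with probability $\epsilon$, and $d'$ its distortion without erasures. Then
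\begin{align}
\epsilon\log\frac1d+(1-\epsilon)\log\frac1{d'}\geq2(1-\epsilon)\rho+h(\epsilon)-\eta .
\label{eqn:packet}
\end{align}
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{lemma:PPR} with $\alpha$ fixed and $\beta L=\lceil(1-\epsilon)L-L^{2/3}\rceil$. The decoder outputs zero if fewer than $\beta L$ packets arrive. As $L\to\infty$, the probability of this event vanishes and $\beta\to1-\epsilon$. In the limit $d\leq\alpha^2+\alpha\epsilon/\beta$ and $d'\leq\alpha^2$, and $\rho$ is given by (\ref{eqn:PPR}). Hence, as $\alpha\to0$,
\begin{align*}
\epsilon\log\frac1d+\beta\log\frac1{d'}-2\beta\rho
&\geq\epsilon\log\frac{\beta}{\alpha\epsilon}+2\beta\log\frac1\alpha-\log\frac\beta\alpha-\beta\log\frac1\alpha-o(1)\\
&=h(\epsilon)-o(1).
\end{align*}
\end{IEEEproof}

We may run several copies of this code in parallel, joining the $i$-th packets of all copies into one packet. The alphabet size $M$ can thus be made arbitrarily large without changing $L$, $\rho$, $d$ or $d'$. All reconstructions have root-mean-square value at most some constant $B$ that does not depend on $M$.

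\subsection{Construction of the Channel}
\label{subsec:channel}

Fix a strictly positive probability vector $w$ and $\eta>0$, and put $\epsilon_k=w_k/\bar w_k$. For $k<K$, take the code of Lemma \ref{lemma:packet} for $\epsilon_k$, with parameters $L_k,\rho_k,d_k,d_k',B_k$. Its alphabet size $M_k$ is chosen below. Let
\begin{align}
p_0=\tfrac14,\qquad p_k=M_k^{-3},\quad k=1,\ldots,K-1.
\end{align}
The channel $\W_k$ has crossover probability $p_{k-1}$ with probability $\epsilon_k$ (the bad state), and $p_k$ otherwise (the good state). Since $\epsilon_K=1$, the last channel is $\mathrm{BSC}(p_{K-1})$. The $p_k$ will be decreasing. Then $\W_k$ is a degraded version of $\mathrm{BSC}(p_k)$, which in turn is a degraded version of $\W_{k+1}$.

Write $\psi_k(T)=h(T*p_k)-h(p_k)$, so that
\begin{align}
h(T)-h(p_k)\leq\psi_k(T)\leq h(T).
\label{eqn:psi}
\end{align}
We have $\bar w_k\phi_k=w_k\psi_{k-1}+\bar w_{k+1}\psi_k$, and therefore, with $\bar w_{K+1}=0$,
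\begin{align}
g_k=\bar w_{k+2}(\psi_{k+1}-\psi_k)-w_k\psi_{k-1}\leq h(p_k)-w_k\psi_{k-1}.
\label{eqn:gk}
\end{align}
Let $T_0=1/2$, and let $T_k$ be a maximizer of $g_k$ on $[0,1/2]$. Note that $T_{k-1}$ is determined by $M_1,\ldots,M_k$. Define also
\begin{align}
b_k=\frac{\rho_kM_k}{\log M_k},\qquad \delta_k=Kh(p_k)+\frac{1+\log(1/p_{k-1})}{M_k}.
\end{align}
We choose $M_1,M_2,\ldots,M_{K-1}$ in this order, each so large that $p_k<p_{k-1}$ and
\begin{align}
h(p_k)&<w_k/(4M_k),\label{eqn:c1}\\
2b_k\delta_k&\leq\eta,\label{eqn:c2}\\
L_kM_k^{-2}(1+B_k)^2&\leq(e^\eta-1)d_k,\label{eqn:c3}\\
h(1/M_k)+h(p_k)&<\phi_k(T_{k-1}).\label{eqn:c4}
\end{align}

Conditions (\ref{eqn:c1})--(\ref{eqn:c3}) hold for large $M_k$, because $h(p_k)=O(M_k^{-3}\log M_k)$ and $b_k\delta_k=O(1/\log M_k)$. The left side of (\ref{eqn:c4}) tends to zero and $\phi_k\geq\psi_{k-1}$, so it suffices to show that $T_{k-1}$ stays away from zero as $M_k\to\infty$. This is clear for $k=1$. For $2\leq k<K$, (\ref{eqn:psi}) shows that $g_{k-1}$ converges uniformly to
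\begin{align*}
\bar w_{k+1}(h-\psi_{k-1})-w_{k-1}\psi_{k-2}.
\end{align*}
This continuous function vanishes at zero and has slope $+\infty$ there. Its maximum is thus positive, and the maximizers of $g_{k-1}$ cannot approach zero.

For $1/M_k\leq T\leq1/2$, concavity gives $\psi_{k-1}(T)\geq2\psi_0(\frac12)/M_k\geq1/(4M_k)$. By (\ref{eqn:gk}) and (\ref{eqn:c1}), $g_k(T)<0=g_k(0)$ for such $T$. Moreover (\ref{eqn:c4}) and $\phi_k\leq h$ imply $T_{k-1}>1/M_k$. We conclude that
\begin{align}
T_{k-1}>\frac1{M_k}>T_k,\qquad g_k(T_k)\leq h(p_k),\qquad k=1,\ldots,K-1.
\label{eqn:nested}
\end{align}

\subsection{The Joint Code}

\begin{IEEEproof}[Proof of Theorem \ref{theorem:worst}, part 2]
We use the channel just constructed, with $b=\sum_{k<K}b_k$. The channel uses are divided into $K-1$ segments, where segment $k$ has length $b_km$. We let $m\to\infty$ through values for which all block lengths are integers. The encoder and the decoders share randomness, which is removed at the end.

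\emph{The signal in segment $k$.} The segment is cut into frames of length $M_k$. A packet with value $x\in\{1,\ldots,M_k\}$ is represented by a frame whose only $1$ is in position $x$. By the choice of $b_k$, the segment holds packets of total rate $\rho_k$ per source sample. Let $\Pi$ be the resulting sequence. The transmitted sequence is
\begin{align}
C_1\oplus\cdots\oplus C_k\oplus\Pi,
\end{align}
where $C_j$ is a codeword from an independent random codebook with i.i.d.\ Bernoulli entries. By (\ref{eqn:nested}), their parameters can be chosen so that $C_j\oplus\cdots\oplus C_k\oplus\Pi$ has an expected fraction $T_{j-1}$ of ones, for each $j\leq k$.

Fix the messages and $\Pi$. The fraction of ones in $\Pi$ is exactly $1/M_k$. Hence the joint type of the codewords and any user's outputs has the same limit as it would for an i.i.d.\ $\Pi$. Successive joint typicality decoding therefore lets all users $l\geq j$ decode layer $j$ at any rate below $\phi_j(T_{j-1})-\phi_j(T_j)$, where $T_j$ is replaced by $1/M_k$ when $j=k$.

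After removing the codewords, every user $l>k$ sees $\Pi$ through a channel at least as good as $\mathrm{BSC}(p_k)$. We use part of layer $k$ to send the syndrome of $\Pi$ with respect to a capacity-approaching linear code for that BSC. This takes a rate arbitrarily close to $h(p_k)$, which is available by (\ref{eqn:c4}). These users then recover all the packets, with error probability tending to zero.

Let $r_{jk}$ denote the supremum of the rates that remain for layer $j$ in segment $k$. We have
\begin{align*}
\bar w_k\phi_k(1/M_k)\leq\psi_{k-1}(1/M_k)+\bar w_{k+1}h(1/M_k)\leq\frac{1+\log(1/p_{k-1})}{M_k}+\bar w_{k+1}\frac{\log M_k}{M_k}.
\end{align*}
Also $\sum_{j\geq k}g_j(T_j)\leq(K-1)h(p_k)$ by (\ref{eqn:nested}). Thus (\ref{eqn:telescope}) gives
\begin{align}
\sum_{j\leq k}\bar w_jr_{jk}+\bar w_{k+1}\frac{\log M_k}{M_k}\geq\bar C-\delta_k .
\end{align}
Let $r_j=\sum_{k\geq j}b_kr_{jk}>0$ be the total rate of layer $j$ per source sample, $j<K$. Multiplying by $2b_k$, summing over $k$ and using (\ref{eqn:c2}), we obtain
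\begin{align}
2\sum_{k<K}\left(\bar w_kr_k+\bar w_{k+1}\rho_k\right)\geq2b\bar C-K\eta .
\label{eqn:fair}
\end{align}

\emph{What user $k$ receives.} User $k$ removes the codewords from segment $k$ and inspects the positions of each frame that are in the good state. If exactly one of them shows a $1$, it takes that position as the packet. Otherwise it declares an erasure. If no position in the good state were flipped, this would be a packet erasure channel with erasure probability $\epsilon_k$. The probability of such a flip among the $L_k$ frames of one code block is at most $L_kM_kp_k=L_kM_k^{-2}$, independently of the source. By (\ref{eqn:c3}), the $k$-th packet code gives user $k$ a distortion of at most $e^\eta d_k$.

\emph{The source code.} For $k=1,\ldots,K-1$ in turn, the encoder performs two steps, each acting on the normalized error left by the preceding step. The first step is a vector quantizer of fixed block length, with rate below $r_k$ and distortion at most $e^{-2r_k+\eta}$. Its output is sent in layer $k$. The second step is the $k$-th packet code, whose packets are sent in segment $k$. The error of this step is the error of the reconstruction from all the packets.

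Each step is designed for a Gaussian input, which we provide by the usual random rotation (see, \textit{e.g.}, \cite{Lapidoth}). Suppose a step with distortion $\Delta>0$ is applied blockwise to a standard Gaussian vector, leaving the error $N\in\mathbb{R}^m$. Then $\|N\|^2/m\to\Delta$ in mean, by the law of large numbers. Let $\Omega$ be a shared uniformly distributed orthogonal matrix, and let $\chi$ be an independent copy of $\|S^m\|$. The vector $S'=\chi\,\Omega N/\|N\|$ is standard Gaussian, and
\begin{align*}
\frac1m\E\big\|N-\sqrt\Delta\,\Omega^{\mathsf T}S'\big\|^2=\frac1m\E\big(\|N\|-\sqrt\Delta\,\chi\big)^2\to0 .
\end{align*}
The next step is applied to $S'$, and the decoders undo the rotation and the scaling.

The distortions of the steps therefore multiply. Errors in decoding the layers and the syndromes have a vanishing effect, since all reconstructions have norm $O(\sqrt m)$. With $r_K=0$ and $d_K=1$, the expected distortion of user $k$ is asymptotically at most
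\begin{align}
D_k=e^{K\eta}\,e^{-2(r_1+\cdots+r_k)}\,d_1'\cdots d_{k-1}'\,d_k .
\end{align}
Multiply (\ref{eqn:packet}) by $\bar w_k$, and note that $\sum_{k<K}\bar w_kh(\epsilon_k)$ is the entropy $H(w)$. Together with (\ref{eqn:fair}), this gives
\begin{align}
\sum_kw_k\log\frac1{D_k}
&=\sum_{k<K}\Big(2\bar w_kr_k+w_k\log\frac1{d_k}+\bar w_{k+1}\log\frac1{d_k'}\Big)-K\eta\nonumber\\
&\geq2b\bar C+H(w)-3K\eta .
\label{eqn:gain}
\end{align}
The left side is convex in the distortions. By Jensen's inequality, for large $m$ there is a realization of the codebooks, rotations and radii that gives a deterministic code satisfying (\ref{eqn:gain}) with $4K\eta$ in place of $3K\eta$.

\emph{Conclusion.} Let $\sigma=\sum_k1/c_k>1$ and $w_k=1/(\sigma c_k)$. Then $\sum_kw_k\log c_k=H(w)-\log\sigma$. If $4K\eta<\log\sigma$, Lemma \ref{lemma:weighted} shows that $(c_1,\ldots,c_K)$ is not valid.
\end{IEEEproof}

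\begin{IEEEproof}[Proof of Corollary \ref{corollary:BEC}]
This channel is equivalent to the one in Section \ref{subsec:channel} with $w=(\epsilon,1-\epsilon)$, $p_0=1/2$ and $p_1=0$. Now $g_1\equiv0$ and $\bar C=(1-\epsilon)\log2$. The code above has a single segment, needs no syndrome, and suffers no flips in the good state. Conditions (\ref{eqn:c2}) and (\ref{eqn:c4}) hold for large $M_1$, and the others are not needed. Hence (\ref{eqn:gain}) holds for every $\eta>0$ with a suitable $b$, and $\Lambda(\W)\geq e^{h(\epsilon)}$.

Conversely, let $(D_1,D_2)\in\mathcal{D}(b)$ with $D_1\geq D_2$, and put $u_k=\frac1{2b}\big(\log\frac1{D_k}-h(\epsilon)\big)^+$. Time sharing achieves the rates $(u_1,u_2-u_1)$ provided $\epsilon u_1+(1-\epsilon)u_2\leq\bar C$. If $u_1=0$, this follows from the point-to-point bound $u_2\leq\log2$. Otherwise it follows from Lemma \ref{lemma:weighted}, applied to the valid vector $(1/\epsilon,1/(1-\epsilon))$.
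\end{IEEEproof}

\subsection{Binary Symmetric Channels}

Here we use a different code. The Hamming weight of each layer is made to represent the source refinement that this layer carries. The preceding user cannot decode the layer, but it can estimate the weight.

\begin{IEEEproof}[Proof of Theorem \ref{theorem:BSC}]
Let $p_k=a^{-(k+1)}$, so that $\phi_k(T)=h(T*p_k)-h(p_k)$. Set $T_0=1/2$, $T_K=0$, and $T_k=a^{-k}$ for $1\leq k<K$. Let $R_k=\phi_k(T_{k-1})-\phi_k(T_k)>0$.

Define the weights by $\bar w_1=1$ and $\bar w_{k+1}/\bar w_k=\phi_k'(T_k)/\phi_{k+1}'(T_k)$. With $x=T_k*p_k$ and $y=T_k*p_{k+1}$, this ratio is at most $h'(x)/h'(y)$. We have $h'(y)\leq k\log a$ and
\begin{align*}
h'(y)-h'(x)\geq\log\frac xy\geq\frac{x-y}{x}\geq\frac{(1-1/a)(1-2/a)}{a+1}\geq\frac1{4a}.
\end{align*}
Hence the $\bar w_k$ decrease, so they are the tail sums of a probability vector $w$, and
\begin{align}
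w_K=\bar w_K\leq\prod_{k<K}\Big(1-\frac1{4ak\log a}\Big)\leq K^{-1/(4a\log a)}.
\label{eqn:wK}
\end{align}
By Mrs.\ Gerber's lemma \cite{WZ}, $\phi_k$ is a convex function of $\phi_{k+1}$ on $[0,1/2]$. The stationary point $T_k$ therefore maximizes $g_k$, and (\ref{eqn:telescope}) gives $\sum_k\bar w_kR_k=\bar C$.

Let $b$ be a large integer. Let $A_1^b,\ldots,A_K^b$ be independent i.i.d.\ Bernoulli sequences whose parameters $q_k$ satisfy $q_k*T_k=T_{k-1}$, and let $X^b=A_1^b\oplus\cdots\oplus A_K^b$. Put
\begin{align*}
\zeta_k=\frac{\sum_{i=1}^b(A_k(i)-q_k)}{\sqrt{bq_k(1-q_k)}} .
\end{align*}
By the central limit theorem and the equality of second moments, $\zeta_k$ can be coupled with a standard Gaussian $Z_k$ so that $\E(\zeta_k-Z_k)^2\to0$ as $b\to\infty$. We take the pairs $(A_k^b,Z_k)$ to be independent, and let $Z_{K+1}$ be a further independent standard Gaussian. Fix $\eta>0$ and define
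\begin{align}
\hat D_0=1,\qquad \hat D_k=e^{\eta-2b(R_1+\cdots+R_k)},\qquad
S=\sum_{k=1}^K\sqrt{\hat D_{k-1}-\hat D_k}\,Z_k+\sqrt{\hat D_K}\,Z_{K+1}.
\end{align}
Then $S$ is standard Gaussian. Let $V_k$ consist of $A_1^b,\ldots,A_k^b$ and sufficiently fine finite quantizations of $Z_1,\ldots,Z_k$. We have $I(S;V_k)\leq\frac12\log(1/\hat D_k)$ and $I(V_k;Y_k^b|V_{k-1})=bR_k$, so Lemma \ref{lemma:hybrid} applies.

Given $V_k$ with $k<K$, user $k$ observes $A_{k+1}^b$ through a BSC with crossover probability $T_{k+1}*p_k\leq2a^{-(k+1)}$. Also $\frac34a^{-k}\leq q_{k+1}\leq\frac14$. Estimating each symbol separately by its conditional mean, the user obtains $\zeta_{k+1}$ with mean squared error at most
\begin{align*}
\frac{2a^{-(k+1)}}{q_{k+1}(1-q_{k+1})}\leq\frac{32}{9a}<\frac4a .
\end{align*}
Since $\hat D_{k+1}/\hat D_k\to0$, for large $b$ the distortions $D_k=4\hat D_k/a$ for $k<K$ and $D_K=\hat D_K$ are achievable. Lemma \ref{lemma:weighted} now gives $\log\Lambda(\W)\geq(1-w_K)\log(a/4)-\eta$. Letting $\eta\to0$ and using (\ref{eqn:wK}) proves (\ref{eqn:BSC}). For $a=\log K/(\log\log K)^2$ and large $K$, the bound (\ref{eqn:wK}) is at most $(\log K)^{-1/4}$. Thus $w_K\log a\to0$, which proves the last statement.
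\end{IEEEproof}

\section{Proof of the Bound Independent of the Number of Users}
\label{sec:upper}

We prove the two propositions and then combine them. In this section the input alphabet is $\{-1,+1\}$, except in Proposition \ref{prop:inner}, where it is any finite set.

\subsection{An Inner Bound}

The auxiliary variables below resemble those in Gallager's converse \cite{Gallager}. The past outputs are replaced by all the other outputs, as in the definition of extrinsic information \cite{AKT}.

\begin{IEEEproof}[Proof of Proposition \ref{prop:inner}]
Let $Q$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Put $U_k=(Q,Y_1^{\setminus Q},\ldots,Y_k^{\setminus Q})$, and let $Y_0^n$ be constant. Then $U_1\leftrightarrow\cdots\leftrightarrow U_K\leftrightarrow X(Q)\leftrightarrow Y_k(Q)$ is a Markov string for every $k$. By degradedness, conditioning on $Y_1^{\setminus i},\ldots,Y_k^{\setminus i}$ is equivalent to conditioning on $Y_k^{\setminus i}$. Define the non-negative rates
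\begin{align}
R_k=\frac1n\sum_{i=1}^n\Big[I\big(X(i);Y_k(i)\big|Y_{k-1}^{\setminus i}\big)-I\big(X(i);Y_k(i)\big|Y_k^{\setminus i}\big)\Big]=I\big(U_k;Y_k(Q)\big|U_{k-1},Q\big).
\end{align}
They belong to $\mathcal{C}$, because dropping $Q$ from the conditioning for $k=1$, and replacing $U_K$ by $X(Q)$, can only increase them.

Given $Y_{k-1}^n$, the channel from $X^n$ to $Y_k^n$ is still a product channel. Therefore
\begin{align*}
I(X^n;Y_k^n)-I(X^n;Y_{k-1}^n)&=I(X^n;Y_k^n|Y_{k-1}^n)\leq\sum_iI\big(X(i);Y_k(i)\big|Y_{k-1}^n\big)\\
&=\sum_i\Big[I\big(X(i);Y_k(i)\big|Y_{k-1}^{\setminus i}\big)-I\big(X(i);Y_{k-1}(i)\big|Y_{k-1}^{\setminus i}\big)\Big],
\end{align*}
where both equalities use the chain rule and degradedness. Substituting in (\ref{eqn:J}) gives $J(Y_k^n)-J(Y_{k-1}^n)\leq nR_k$. Since $J(Y_0^n)=0$, summing over $k$ completes the proof.
\end{IEEEproof}

\subsection{An Outer Bound}

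Suppose $\kappa<\infty$. By (\ref{eqn:kappa}), there is a function $v$ with $0\leq v\leq\kappa$ and $v(\pm1)=0$ such that
\begin{align}
2G(u)\,du=v(u)(1-u^2)^2P_\mu(du).
\label{eqn:v}
\end{align}
Since $\mu$ is a fixed function of the channel output, we write $v(Y)$ for $v(\mu)$. The following lemma, proved in the Appendix, expresses the effect of one channel use through posterior covariances, as for an infinitesimal Gaussian observation.

\begin{lemma}
\label{lemma:identities}
For any distribution of $X$, and any square-integrable real $\xi$ such that $\xi\leftrightarrow X\leftrightarrow Y$,
\begin{align}
I(X;Y)&=\tfrac12\E\big[v(Y)\Var(X|Y)\big],\label{eqn:id1}\\
\Var(\xi)-\E\Var(\xi|Y)&=\E\big[v(Y)\Cov(\xi,X|Y)^2\big].\label{eqn:id2}
\end{align}
\end{lemma}

We shall erase the channel outputs gradually while revealing the source through Gaussian noise. Mutual information is jointly concave in the strengths of Gaussian observations \cite{PP}, but this property fails for other channels \cite{KM}. Lemma \ref{lemma:identities} bounds the failure in terms of $\kappa$, and a curved path then compensates for it.

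\begin{IEEEproof}[Proof of Proposition \ref{prop:outer}]
Let $\mathcal{A}$ be a random subset of $\{1,\ldots,n\}$ that contains each index independently with probability $\theta$. Let $Z^m$ be a standard Gaussian vector. Both are independent of everything else. Define
\begin{align}
O=\big(\mathcal{A},\,(Y(i))_{i\in\mathcal{A}},\,\sqrt t\,S^m+Z^m\big),\qquad F(\theta,t)=I(S^m;O).
\end{align}
Write $O^{\setminus i}$ for the observation with index $i$ always omitted. Let $v_i=v(Y(i))$ for $i\in\mathcal{A}$, and $v_i=0$ otherwise. The conditional covariance matrix of $\big((\sqrt{v_i}X(i))_{i\leq n},S^m\big)$ given $O$ has the block form
\begin{align}
\begin{pmatrix}A&B^{\mathsf T}\\B&C\end{pmatrix}\succeq0 .
\end{align}
The diagonal entries of $A$ are at most $\kappa$. Let $A^\circ$ be $A$ with its diagonal set to zero, and let $\|\cdot\|$ denote the Frobenius norm.

The function $F$ is a polynomial in $\theta$. The derivative in $\theta$ of an average over $\mathcal{A}$ is the sum, over the indices, of the expected change caused by including that index. Using (\ref{eqn:id1}) conditionally on $O^{\setminus i}$, we get
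\begin{align}
F_\theta=\sum_iI\big(X(i);Y(i)\big|O^{\setminus i}\big)=\frac12\sum_i\E\big[v(Y(i))\Var\big(X(i)\big|O^{\setminus i},Y(i)\big)\big].
\label{eqn:Ftheta}
\end{align}
The derivative formulas for Gaussian channels \cite{GSV,PP}, applied conditionally on the unerased outputs, give
\begin{align}
F_t=\tfrac12\E\tr C,\qquad F_{tt}=-\tfrac12\E\|C\|^2 .
\label{eqn:Ft}
\end{align}
Now differentiate $F_\theta$ and $F_t$ in $\theta$. The change caused by including an index $j$ is given by (\ref{eqn:id2}), applied conditionally on all the other observations. We take $\xi=X(i)$, $i\neq j$, in (\ref{eqn:Ftheta}), and $\xi=S(l)$ in (\ref{eqn:Ft}). Since an index belongs to $\mathcal{A}$ with probability $\theta$, the result is
\begin{align}
F_{\theta\theta}=-\frac1{2\theta^2}\E\|A^\circ\|^2,\qquad F_{\theta t}=-\frac1{2\theta}\E\|B\|^2 .
\label{eqn:second}
\end{align}

Let $B=\sum_l\sigma_ly_lz_l^{\mathsf T}$ be a singular value decomposition. Positive semidefiniteness implies
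\begin{align*}
\sigma_l^2\leq(y_l^{\mathsf T}Cy_l)(z_l^{\mathsf T}Az_l)\leq(y_l^{\mathsf T}Cy_l)\big(\kappa+z_l^{\mathsf T}A^\circ z_l\big).
\end{align*}
Summing over $l$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{align}
\|B\|^2\leq\kappa\tr C+\|A^\circ\|\,\|C\| .
\label{eqn:matrix}
\end{align}

Consider the path $t(\theta)=t_0(1-\theta^{1+2\kappa})$, and let $\Phi(\theta)=F(\theta,t(\theta))$. With $s=-t'(\theta)\geq0$, we have $t''(\theta)=-2\kappa s/\theta$. For $0<\theta<1$, (\ref{eqn:Ft})--(\ref{eqn:matrix}) give
\begin{align}
2\Phi''(\theta)&=\E\Big[-\frac{\|A^\circ\|^2}{\theta^2}+\frac{2s}\theta\|B\|^2-s^2\|C\|^2-\frac{2\kappa s}\theta\tr C\Big]\nonumber\\
&\leq-\E\Big(\frac{\|A^\circ\|}\theta-s\|C\|\Big)^2\leq0 .
\end{align}
Thus $\Phi$ is concave, and $\Phi(0)\leq\Phi(1)-\Phi'(1)$. At the endpoints,
\begin{align*}
\Phi(0)&=\frac m2\log(1+t_0),\qquad\Phi(1)=I(X^n;Y^n),\\
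\Phi'(1)&\geq\sum_iI\big(X(i);Y(i)\big|Y^{\setminus i}\big)-\frac m2(1+2\kappa)t_0D,
\end{align*}
because $\E\tr C\leq mD$ at $(\theta,t)=(1,0)$. This proves (\ref{eqn:outer}).
\end{IEEEproof}

\subsection{The Approximate Characterizations}

\begin{IEEEproof}[Proof of Theorem \ref{theorem:smooth}]
Take a code with $n\leq bm$ and distortions at most $D_1,\ldots,D_K$. Put $x_k=(1+2\kappa_k)D_k$. Proposition \ref{prop:outer} with $t_0=(1/x_k-1)^+$ gives $\frac2mJ(Y_k^n)\geq\log\frac1{ex_k}$. The rates in Proposition \ref{prop:inner} therefore satisfy
\begin{align}
e^{-2b(R_1+\cdots+R_k)}\leq e^{-2J(Y_k^n)/m}\leq e(1+2\kappa_k)D_k,\quad k=1,\ldots,K.
\end{align}
Since $\hat{\mathcal{D}}(b)$ is closed, the conclusion extends to all of $\mathcal{D}(b)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{corollary:BPSK}]
Both families are degraded. Let $X$ be uniform, let $(N_s)$ be a standard Brownian motion, and put $\mu_s=\tanh(sX+N_s)$. This is the posterior mean at SNR $s$. It is a martingale with quadratic variation $(1-\mu_s^2)^2ds$. For $f\in C^2[-1,1]$, It\^o's formula gives
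\begin{align*}
\E f(\mu_\gamma)-f(0)=\frac12\int_0^\gamma\E\big[(1-\mu_s^2)^2f''(\mu_s)\big]\,ds .
\end{align*}
By Taylor's formula the left side is also $\int Gf''$. Hence, without fading,
\begin{align}
2G(u)\,du=(1-u^2)^2\int_0^\gamma P_{\mu_s}(du)\,ds.
\label{eqn:occupation}
\end{align}
The density of $sX+N_s$ at $z$ is $(2\pi s)^{-1/2}e^{-s/2-z^2/(2s)}\cosh z$. It follows that $P_{\mu_s}\leq\sqrt{\gamma/s}\,e^{\gamma/2}P_{\mu_\gamma}$ for $0<s\leq\gamma$, and so $\kappa\leq2\gamma e^{\gamma/2}$.

With fading, we average (\ref{eqn:occupation}) over the SNR $\Gamma$. The integral becomes $\int_0^\infty e^{-s/\gamma}P_{\mu_s}(du)\,ds=\gamma P_\mu(du)$, so $\kappa=\gamma$. Theorem \ref{theorem:smooth} gives both statements.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{corollary:needed}]
Take the channel and the deterministic code from the proof of Theorem \ref{theorem:worst}, with $w$ uniform. Modify each marginal so that, with probability $\delta$, the receiver instead gets a flagged BPSK observation in Gaussian noise at unit SNR. The new channel is degraded.

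Both sides of (\ref{eqn:kappa}) are linear under flagged mixtures. The function $G$ of a two-state BSC with positive crossover probabilities is bounded and has compact support in $(-1,1)$. On that support, the density contributed by the Gaussian component is bounded below. Thus every $\kappa_k$ is finite.

The maximum of $\sum_k\bar w_kR_k$ over the new capacity region is at most $\bar C+\delta\log2$. As $\delta\to0$, the distortions of the fixed code converge to their original values, if the decoders output zero whenever a flag appears. The argument of Lemma \ref{lemma:weighted} then gives $\liminf_{\delta\to0}\log\Lambda\geq\log K-4K\eta$, and $\eta$ is arbitrary.
\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:conclusion}

For Gaussian source broadcast on degraded channels, the size of the input alphabet does not limit the loss of separation: binary-input channels already require the factor $K$ of \cite{TDS}. A lower bound on the density of the likelihood ratio does limit it, uniformly in the number of users and the bandwidth ratio.

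Several questions remain. The channels in Theorem \ref{theorem:worst} have extremely small crossover probabilities and are used with very large bandwidth expansion, and we have not tried to reduce either. We do not know the correct dependence on $\kappa$ in Theorem \ref{theorem:smooth}. For binary symmetric channels, our results place the worst-case loss only between $(\log K)^{1-o(1)}$ and $K$.

Theorem \ref{theorem:smooth} gives no bound for channels with finite output alphabets. In particular, we do not know whether the loss is bounded for $K$ binary erasure channels, or for BSCs whose crossover probabilities are bounded away from zero. Proposition \ref{prop:inner} applies to these channels without change, so any single-user lower bound on $J(Y^n)$ for them would immediately give a bound for any number of users.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lemma:identities}]
The law $P_\mu$ has mean zero. Let $f$ be convex and continuous on $[-1,1]$, and twice continuously differentiable in the interior. Taylor's formula with integral remainder and (\ref{eqn:v}) give
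\begin{align}
\int f\,dP_\mu-f(0)=\int_{-1}^1G(u)f''(u)\,du=\frac12\int_{(-1,1)} v(u)(1-u^2)^2f''(u)\,P_\mu(du).
\label{eqn:taylor}
\end{align}
Let $a=\E X$. Both identities are trivial if $|a|=1$, so assume $|a|<1$. Given $X=x$, the statistic $\mu$ has law $(1+xu)P_\mu(du)$. Under the given input it therefore has law $(1+au)P_\mu(du)$. When $\mu=u$, the posterior mean and variance of $X$ are
\begin{align*}
\hat x=\frac{a+u}{1+au},\qquad 1-\hat x^2=\frac{(1-a^2)(1-u^2)}{(1+au)^2}.
\end{align*}
For a convex function $\Psi$, put $f(u)=(1+au)\Psi(\hat x)$. Then $f''(u)=(1-a^2)^2(1+au)^{-3}\Psi''(\hat x)$, and hence
\begin{align*}
(1-u^2)^2f''(u)=(1+au)(1-\hat x^2)^2\Psi''(\hat x).
\end{align*}
With $\hat X=\E[X|Y]$, (\ref{eqn:taylor}) becomes
\begin{align*}
\E\Psi(\hat X)-\Psi(a)=\tfrac12\E\big[v(Y)\Var(X|Y)^2\,\Psi''(\hat X)\big].
\end{align*}
The choice $\Psi(x)=-h\big(\frac{1+x}2\big)$ has $\Psi''(x)=1/(1-x^2)$, and gives (\ref{eqn:id1}). The choice $\Psi(x)=x^2$ gives $\Var(\hat X)=\E[v(Y)\Var(X|Y)^2]$. Since $X$ is binary, $\E[\xi|X]=\lambda_0+\lambda X$ for some constants $\lambda_0$ and $\lambda$. By the Markov property,
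\begin{align*}
\Var(\xi)-\E\Var(\xi|Y)=\lambda^2\Var(\hat X),\qquad\Cov(\xi,X|Y)=\lambda\Var(X|Y),
\end{align*}
and (\ref{eqn:id2}) follows.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Goblick}
T.~J. Goblick, ``Theoretical limitations on the transmission of data from analog sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~4, pp.~558--567, 1965.

\bibitem{TDS}
C.~Tian, S.~Diggavi, and S.~Shamai, ``Approximate characterizations for the Gaussian source broadcast distortion region,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, pp.~124--136, 2011; arXiv:0906.3183.

\bibitem{RFZ}
Z.~Reznic, M.~Feder, and R.~Zamir, ``Distortion bounds for broadcasting with bandwidth expansion,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, pp.~3778--3788, 2006.

\bibitem{ACT}
S.~Avestimehr, G.~Caire, and D.~Tse, ``On source-channel separation in networks,'' arXiv:0901.2082, 2009.

\bibitem{KC}
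K.~Khezeli and J.~Chen, ``A source-channel separation theorem with application to the source broadcast problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016; arXiv:1602.02294.

\bibitem{YLL}
L.~Yu, H.~Li, and W.~Li, ``Distortion bounds for source broadcast problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~9, 2018; arXiv:1601.05661.

\bibitem{KOP}
Y.~Kochman, O.~Ordentlich, and Y.~Polyanskiy, ``A lower bound on the expected distortion of joint source-channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, 2020; arXiv:1902.07979.

\bibitem{MF}
U.~Mendlovic and M.~Feder, ``Source broadcasting to the masses: Separation has a bounded loss,'' arXiv:1309.1976, 2013.

\bibitem{PPR}
S.~S. Pradhan, R.~Puri, and K.~Ramchandran, ``$n$-channel symmetric multiple descriptions---Part I: $(n,k)$ source-channel erasure codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~1, pp.~47--61, 2004.

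\bibitem{Han}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol.~36, no.~2, pp.~133--156, 1978.

\bibitem{Gallager}
R.~G. Gallager, ``Capacity and coding for degraded broadcast channels,'' \emph{Probl. Peredachi Inf.}, vol.~10, no.~3, pp.~3--14, 1974.

\bibitem{EGK}
A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{WV}
H.~Wang and P.~Viswanath, ``Vector Gaussian multiple description with two levels of receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~1, pp.~401--410, 2009.

\bibitem{MLK}
P.~Minero, S.~H. Lim, and Y.-H. Kim, ``A unified approach to hybrid coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, pp.~1509--1523, 2015.

\bibitem{Lapidoth}
A.~Lapidoth, ``On the role of mismatch in rate distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, pp.~38--47, 1997.

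\bibitem{WZ}
A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, pp.~769--772, 1973.

\bibitem{AKT}
A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, pp.~2657--2673, 2004.

\bibitem{PP}
M.~Payar\'o and D.~P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, pp.~3613--3628, 2009.

\bibitem{KM}
A.~Kireeva and J.-C. Mourrat, ``Breakdown of a concavity property of mutual information for non-Gaussian channels,'' arXiv:2304.05129, 2023.

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.

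\end{thebibliography}

\end{document}
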